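# On Reaching the Convex Power Envelope by Flow Allocation in Clos Networks

Claude

*Autonomous unpublished manuscript*

**Index Terms:** Green networking, energy proportionality, flow allocation, rate adaptation, Clos networks.

## Abstract

A link with a few discrete rates draws power according to a step function of its load. Even ideal time-sharing between rates cannot beat the convex envelope of this function. We ask whether a static allocation of traffic over equal-cost paths can reach that envelope.

Consider a leaf–spine network with $n$ leaves, $p$ spines, identical links and splittable traffic. Fix any power table and any feasible traffic matrix in which no pair of leaves demands more than $b\ge 1$ times the top link rate. We compute in polynomial time an allocation whose power exceeds the envelope bound by $O(bn\log p)$, with a constant depending on the table. No capacity is violated, even at full load. If idle links draw positive power, the approximation ratio is therefore $1+O(b\log p/p)$. For $n\ge 2p$, an overhead of $\Omega(n\log p)$ is unavoidable already for on/off links and $b=1$.

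For on/off links we also treat unrestricted pair demands. The overhead is $O(n\log p)$ if every leaf demands at most $p/2-1$ link capacities. It is polylogarithmic per switch in fat-trees of fixed height whose leaves keep a constant fraction of their capacity spare.

## I. Introduction

The aim of green networking is a network whose power follows its traffic. Discrete link rates stand in the way. In the Ethernet table used by Tang, Mumey, Xing and Johnson [18], a link carrying slightly more than 1 Gbps must run at 10 Gbps and draws 10 W. Switching between rates instantly and at no cost would bring this down to 1.75 W, but real switching takes time and requires buffering.

Tang et al. proposed to save power by choosing how each session is split over candidate paths, such as the equal-cost paths of OSPF. They called the multi-session problem MF-RAP, proved it NP-hard, and gave heuristics for it. This leaves a basic question open. Can splitting traffic across paths recover everything that ideal rate switching would save?

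We answer this question for leaf–spine networks, in which every session has $p$ link-disjoint equal-cost paths. Taken alone, a leaf can reach the convex envelope on all but one of its links by loading each link exactly to a rate threshold. The difficulty is that the two ends of a session must use the same spines, so all the leaves have to meet their thresholds together.

Our contributions are as follows.

1) For every fixed power table and every feasible matrix with pair demands at most $b$ top link rates, we reach the envelope up to the power of $O(b\log p)$ links per leaf on average (Theorem 2). The algorithm is deterministic and needs no spare capacity.

2) The logarithm is necessary for on/off links when $n\ge2p$ (Theorem 1). For general tables, some bound on the pair demands is also necessary.

3) For on/off links we allow arbitrary pair demands in exchange for spare capacity. We obtain the optimal order $O(\log p)$ per leaf when leaf demands are at most $p/2-1$ link capacities. We obtain a polylogarithmic bound at every fixed utilization below one (Theorem 3), and extend it to fat-trees of fixed height (Theorem 4).

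The guarantees are asymptotic in $p$, and the constants are large.

Section II reviews related work. Section III defines the problem and proves the lower bounds. Section IV gives the algorithms, Section V applies them to the Ethernet table, and Section VI concludes.

## II. Related Work

Nedevschi et al. [15] studied sleeping and rate adaptation, and Abts et al. [1] proposed rate adaptation for energy-proportional data center networks. ElasticTree [11] turns off parts of a fat-tree using an integer program or heuristics. One of its heuristics sizes the active network from port counters. The approximation guarantees in [18] concern a single session.

For general graphs, Andrews et al. [2] gave constant ratios for polynomial power curves and uniform demands. Wang et al. [19] treated unsplittable routing with step functions, with ratios that depend on the sizes of the steps. With startup costs, polylogarithmic ratios are known for links [3] and for routers [12]. These works go through network design algorithms that may exceed capacities.

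Mathematically, our problem is a decomposition into fractional matchings, as in the Birkhoff–von Neumann theorem. However, it must have exactly $p$ parts, and almost every vertex of each part should be full or empty. A part with no partly filled vertex is a weighted regular subgraph. The existence of regular subgraphs is studied in [7], [17], and our lower bound is a weighted relative of the multiscale construction of Pyber, Rödl and Szemerédi [17]. Removing one part at a time, with a loss inversely proportional to the remaining degree, also appears in work on linear arboricity [8].

Our main rounding step borrows from discrepancy theory. We move fractional variables inside a subspace [6], use trace bounds to keep the subspace large [4], [13], and control the motion with a potential [5]. The new ingredient is a simultaneous redistribution of flow. It preserves all the tight leaf constraints exactly while using up only a small number of dimensions.

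The differences from earlier work are these: 1) for bounded pair demands and positive idle power, our ratio tends to one for every fixed table; 2) capacities are respected exactly; 3) we determine the worst-case order of the overhead for on/off links. We know of no earlier guarantee of this kind for Clos networks.

## III. Problem Formulation

We use the link model of [18]. The load of a link is the sum of its traffic in both directions. All links have the same table, with capacities $0\le c_1<\dots<c_J$ and powers $0\le w_1<\dots<w_J$, where $J\ge2$. A link with load $f\le c_J$ draws $W(f)=w_j$ for the least $j$ with $f\le c_j$. The *on/off* table has $J=2$, $c_1=0$ and $c_2=1$. Input data are rational, and the table is fixed.

A leaf–spine network is the complete bipartite graph between $n\ge2$ leaves and $p\ge2$ spines. Traffic is a symmetric nonnegative matrix $d$ on the leaves, with zero diagonal. For any such matrix $x$, write $x(u)=\sum_v x_{uv}$ and $x(u,K)=\sum_{v\in K}x_{uv}$. The candidate paths of a pair are its $p$ two-hop paths.

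**Definition 1 (leaf–spine MF-RAP):** Find symmetric nonnegative matrices $x^1,\dots,x^p$ with sum $d$ and $x^k(u)\le c_J$ for all $u,k$, minimizing $\sum_{u,k}W(x^k(u))$.

An instance is feasible exactly when $d(u)\le pc_J$ for all $u$, since even splitting then works.

**Definition 2 (waste):** Given capacities $C_u$, the waste of one spine's traffic $x$ is
$$\sum_{u:\,x(u)>0}\bigl(C_u-x(u)\bigr).$$
The waste of an allocation is the sum over its spines.

For on/off links we take $C_u=1$. The waste is then the number of active links minus their total load, and we use this definition in other topologies too.

### A. The Envelope Bound

Let $\breve W$ be the lower convex hull of the points $(0,w_1),(c_1,w_1),\dots,(c_J,w_J)$. It is nondecreasing, it is at most $W$, and it equals $W$ at its breakpoints. By Jensen's inequality, every allocation draws at least
$$\mathrm{ENV}=p\sum_u\breve W\bigl(d(u)/p\bigr).$$
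The same bound holds for the average power of any scheme that varies loads and rates over time. For on/off links, the power of an allocation equals $\mathrm{ENV}$ plus $(w_2-w_1)$ times its waste.

### B. Limits of Flow Allocation

**Theorem 1:** For on/off links and $n\ge2p$, there is a matrix with all $d_{uv}\le1$ and all $d(u)\le p/16$ for which every allocation has waste at least $n\lfloor\log_2p\rfloor/96$.

*Proof:* Let $k=\lfloor\log_2p\rfloor$, $q=2^k$ and $\omega=2^{-j}$ for an integer $j\ge1$. Take a set $A$ of $q$ leaves and sets $B_i$ of $2^i$ leaves for $0\le i<k$. Give each pair in $A\times B_i$ demand $\omega2^{-i}$. The total traffic is $\omega qk$, and every leaf has $d(u)\le\omega p$.

Suppose a spine has $s$ active links to $A$ and $s_i$ to $B_i$. Its traffic between $A$ and $B_i$ is at most $\min(s_i,\ \omega ss_i2^{-i})$. There are three kinds of levels.

- A level with $2^i\ge s$ contributes at most $\omega s_i$.
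- At most $j$ levels have $\omega s<2^i<s$, and each contributes at most $\omega s$.
- The levels with $2^i\le\omega s$ contribute at most $2\omega s$ together.

The spine thus carries at most $\omega(j+2)$ times its number of active links. Hence at least $qk/(j+2)$ links are active, while the total link load is $2\omega qk$. For $j=4$ the waste is at least $qk/24$. The instance has $2q-1$ leaves, so the network holds at least $n/(4q)$ disjoint copies of it. ∎

Taking $j=\lceil\log_2k\rceil$ instead gives $\sum_u\lceil d(u)\rceil\le4q$ for one copy. So the number of active links suggested by port counters can be too small by a factor $\Omega(\log p/\log\log p)$.

For other tables, large pair demands can put the envelope out of reach. Let $J=2$, $c_1=1$ and $c_2=3$, and let one leaf have demand $p$ to each of two others. The envelope accounts for $p/2$ high-rate links. But a spine with $h$ high-rate links carries at most $1+h$ traffic, so at least $p$ are needed.

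## IV. Proposed Flow Allocation Algorithms

### A. Filling One Spine

We fill the spines one at a time. Suppose $\tau$ spines remain, the capacities satisfy $1\le C_u\le R$, and the remaining traffic satisfies
$$d_{uv}\le b,\qquad d(u)\le\tau C_u,\tag{1}$$
where $b\ge1$. The next spine must carry a matrix $x$ with
$$0\le x\le d,\qquad d(u)-(\tau-1)C_u\le x(u)\le C_u.\tag{2}$$

Let $K=\{u:d(u)>(\tau-1)C_u\}$ be the set of *critical* leaves. If $\tau=1$ we take $x=d$, and if $K$ is empty we take $x=0$. Assume from now on that neither holds.

**State.** Each leaf $u$ with $d(u,K)>0$, critical or not, has an *activation* $t_u$ and a *profile* $a_u\in\mathbb R^K$. With $M_u=\max(1,d(u,K)/C_u)$, their initial values are
$$a_{uv}=\frac{d_{uv}}{M_u},\qquad t_u=\begin{cases}M_u/\tau,&u\notin K,\\ M_u/(2\tau),&u\in K.\end{cases}$$
The state represents the traffic $x_{uv}=t_ua_{uv}+t_va_{vu}$, where undefined terms are zero. Initially this is a $1/\tau$ share of every demand that touches $K$.

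Write $|a|$ for the sum of the entries of a vector and $\|a\|$ for its Euclidean norm. We maintain three invariants.

- **(I1)** $0\le t_u\le1$. The activations of critical leaves do not change, nor does $\sum_{u\notin K}C_ut_u$.
- **(I2)** $0\le a_{uv}\le d_{uv}$, and $|a_u|=r_u:=\min(C_u,d(u,K))$.
- **(I3)** For $v\in K$, the sum $\lambda_v=\sum_ut_ua_{uv}$ does not change.

Since $d(v)/(2\tau)\le\lambda_v\le d(v)/\tau$, we have $1/4\le\lambda_v\le R$. The goal is to shrink the set
$$F=\{u\notin K:0<t_u<1\}.$$

**Potential.** Define
$$\chi_u(z)=\sum_{v\in K:\,d_{uv}>0}\frac{z_v^2}{\min(d_{uv},1)},\qquad \Psi=\sum_ut_u(2-t_u)\Bigl(\chi_u(a_u)+\frac1\tau\Bigr).$$
A small value of $\chi_u(a_u)$ means that the profile is spread out and far from its upper bounds. Note that $\|a_u\|^2\le\chi_u(a_u)$.

**Moves.** Let $\eta=1/(1536R)$. Call an entry $a_{uv}$ *light* if $a_{uv}\le\eta\min(d_{uv},1)$. If $t_u>1/\tau$ and the light entries of $a_u$ sum to at least $1/2$, let $f_u$ be $a_u$ restricted to its light entries. Otherwise let $f_u=0$. Put
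$$L_u=\operatorname{diag}(f_u)-\frac{f_uf_u^T}{|f_u|},\qquad L=\sum_ut_uL_u,$$
reading the fraction as zero when $f_u=0$.

For $\alpha\in\mathbb R^K$, the vector $h_u=L_u\alpha$ has entries $f_{uv}(\alpha_v-\bar\alpha_u)$, where $\bar\alpha_u$ is the $f_u$-weighted mean of $\alpha$. Its entries sum to zero. Also $0\preceq L\preceq RI$.

A *move* is a nonzero pair $(\delta,\alpha)$, with $\delta$ supported on $F$, such that
$$\sum_uC_u\delta_u=0,\qquad\sum_u\delta_ua_u+L\alpha=0,\qquad\|\alpha\|^2\le128\sum_u\delta_u^2\|a_u\|^2.\tag{3}$$
Necessarily $\delta\ne0$, and we normalize so that $\sum_u|\delta_u|=1$. A step of length $s$ gives
$$t_u(s)=t_u+s\delta_u,\qquad a_u(s)=a_u+\frac{s\,t_u}{t_u(s)}\,h_u,\tag{4}$$
where $a_u$ is unchanged if $f_u=0$.

**Algorithm 1** Fill-Spine$(d,C,\tau)$

> **Step 1** Form the initial state and let $\sigma=1/(50R\tau)$.
>
> **Step 2** While a move exists, find one and choose its sign so that $\Psi'(0)\le0$ along (4). Take the longest step $s\le\sigma$ that keeps all activations in $[0,1]$.
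>
> **Step 3** Return $x$.

**Lemma 1:** Under (1), Fill-Spine returns a matrix satisfying (2) with waste $O(R^3bn/\tau)$. For fixed $R$, it runs in polynomial time.

*Proof:* The two trivial cases are immediate. We treat the remaining case in five parts.

*(a) Steps preserve the invariants.* By (4),
$$t_u(s)a_u(s)=t_ua_u+s(\delta_ua_u+t_uh_u).$$
So the equations in (3) give (I1) and (I3). Profile sums are preserved because $h_u$ sums to zero.

If $f_u\ne0$, then $t_u>1/\tau$, and so $t_u(s)\ge t_u/2$. Since $\|a_u\|\le R$, (3) gives $\|\alpha\|\le12R$. A light entry therefore changes by at most a fraction $2\cdot24R\sigma<1$ of its value, and stays in $[0,d_{uv}]$. The other entries do not change. This proves (I2).

*(b) The potential falls.* Fix $u$ with $f_u\ne0$, drop the subscript, and let $\langle\cdot,\cdot\rangle$ be the inner product associated with $\chi$. After its constant and linear terms in $s$ are removed, $t(s)(2-t(s))\chi(a(s))$ equals
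$$s^2\Bigl[-\delta^2\chi(a)-2t\delta\langle a,h\rangle+\frac{t^2(2-t(s))}{t(s)}\chi(h)\Bigr].$$
The middle term in the bracket is at most $\delta^2\chi(a)/2+2t\chi(h)$. The last term is at most $4t\chi(h)$. Hence the bracket is at most
$$-\tfrac12\delta^2\chi(a)+6t\chi(h).$$
This bound also holds when $f_u=0$, since then $h=0$.

By the definition of a light entry,
$$\chi_u(h_u)\le\eta\sum_vf_{uv}(\alpha_v-\bar\alpha_u)^2=\eta\,\alpha^TL_u\alpha.$$
Summing and using (3),
$$6\sum_ut_u\chi_u(h_u)\le6\eta R\|\alpha\|^2\le\tfrac12\sum_u\delta_u^2\chi_u(a_u).$$
The brackets thus have a nonpositive sum. Including the $1/\tau$ terms of the potential, we get
$$\Psi(s)\le\Psi(0)+s\Psi'(0)-s^2\|\delta\|^2/\tau.$$
So $\Psi$ never rises, and a step of length $\sigma$ lowers it by at least $\sigma^2/(n\tau)$. A shorter step removes a leaf from $F$ permanently.

Initially $t_u\chi_u(a_u)\le br_u/\tau\le bR/\tau$. Therefore, at all times,
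$$\Psi\le3bRn/\tau.\tag{5}$$
We may assume $b\le R\tau$, so the number of iterations is polynomial.

*(c) A move exists while $F$ is large.* Write $L=\operatorname{diag}(\lambda)-B$, where
$$B=\sum_ut_u\Bigl(\operatorname{diag}(a_u-f_u)+\frac{f_uf_u^T}{|f_u|}\Bigr)\succeq0.$$
We bound the trace of $B$. The entries of $a_u$ that are not light sum to at most $\chi_u(a_u)/\eta$. There are three kinds of leaves.

- If $t_u\le1/\tau$, the leaf contributes at most $R/\tau$.
- If $f_u\ne0$, it contributes at most $t_u(1/\eta+2)\chi_u(a_u)$.
- Otherwise its light entries sum to less than $1/2$. Either $r_u=C_u\ge1$, or (I2) forces $a_{uv}=d_{uv}$ for all $v\in K$ and no positive entry is light. In both cases at least half of $|a_u|$ is not light, so the leaf contributes at most $2t_u\chi_u(a_u)/\eta$.

Since $\sum_ut_u\chi_u(a_u)\le\Psi$, (5) gives $\operatorname{tr}B=O(R^2bn/\tau)$. Since $L\succeq I/4-B$, at most $8\operatorname{tr}B$ eigenvalues of $L$ are below $1/8$.

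Put $\xi=\sum_{u\in F}\delta_ua_u$. The Gram matrix of the unit vectors $a_u/\|a_u\|$, $u\in F$, has trace $|F|$. At most $|F|/2$ of its eigenvalues exceed 2. Thus
$$\|\xi\|^2\le2\sum_u\delta_u^2\|a_u\|^2$$
holds on a subspace of vectors $\delta$ of dimension at least $|F|/2$.

Within this subspace, require that $\sum_uC_u\delta_u=0$ and that $\xi$ be orthogonal to the eigenvectors of $L$ with eigenvalue below $1/8$. If $|F|>16\operatorname{tr}B+2$, a nonzero solution exists. For that solution, $L\alpha=-\xi$ can be solved with $\|\alpha\|\le8\|\xi\|$, and this gives a move.

A critical leaf $v$ has $\tau-1<d(v)\le bn$, so $bn/\tau\ge1/2$. Consequently $|F|=O(R^2bn/\tau)$ at termination.

*(d) Feasibility and waste.* We have $x\le d$ by (I2), using $t_u\le1/2$ for critical leaves.

A critical leaf $v$ keeps its initial load $\lambda_v+t_vr_v=d(v)/\tau$. By (1), this satisfies (2), and it wastes at most $C_v/\tau$.

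A noncritical leaf has load $t_ur_u\le C_u$, and its lower bound in (2) is nonpositive. The noncritical leaves waste at most
$$R|F|+\sum_{u\notin K}t_u(C_u-r_u).$$
The sum is invariant: its first part is fixed by (I1), and $\sum_{u\notin K}t_ur_u=\sum_v\lambda_v-\sum_{u\in K}t_ur_u$. Initially a term is nonzero only if $M_u=1$, and it is then at most $R/\tau$. The total waste is therefore at most $R|F|+Rn/\tau$.

*(e) Arithmetic.* To search for a move, restrict the quadratic form in (3) to the solutions of the two linear conditions and diagonalize it by symmetric Gaussian elimination.

In the variables $(t_u,t_ua_{uv})$, the invariants define a fixed rational polytope on which $\Psi$ is $O(R^2)$-Lipschitz in the $\ell_1$ norm. After each step, express the state as a convex combination of polynomially many vertices and round the coefficients to polynomially many bits. This preserves the invariants and all integral activations. Its effect on $\Psi$ can be kept below $\sigma^2/(2n\tau)$, which changes only the constants above.

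Finally, keep the set $K\cup\{u:t_u>0\}$ and recompute $x$ on it, maximizing the total load subject to (2). This is a flow problem in the bipartite double cover, and the waste bound in (d) still holds. It has a solution that at most doubles the common denominator of the data, so repeated calls remain polynomial. ∎

**Lemma 2:** If (1) holds for some $\tau\le p$, the traffic can be allocated to $\tau$ spines within the capacities $C_u$, with waste $O(R^3bn\log p)$. For fixed $R$, this takes polynomial time.

*Proof:* By (2), the matrix $d-x$ satisfies (1) with $\tau-1$ in place of $\tau$. Apply Lemma 1 repeatedly and sum the harmonic series. ∎

### B. Proposed Algorithm for Arbitrary Power Tables

Let $0=\gamma_0<\dots<\gamma_r=c_J$ be the breakpoints of $\breve W$. Choose the unit of traffic so that the smallest gap between them is 1, and put $R=c_J$. The idea is to divide each leaf into a part that is always full and a part that is switched on and off.

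**Algorithm 2** Envelope-Allocation$(d,W)$

> **Step 1** For each leaf $u$, choose $i$ with $\gamma_i\le d(u)/p\le\gamma_{i+1}$.
>
> **Step 2** Replace $u$ by a *base copy* with capacity $\gamma_i$ and demand $p\gamma_i$, omitted if $i=0$, and a *top copy* with capacity $\gamma_{i+1}-\gamma_i$ and demand $d(u)-p\gamma_i$.
>
> **Step 3** Divide each $d_{uv}$ among the pairs of copies in proportion to the products of their demands.
>
> **Step 4** Apply Lemma 2 with $\tau=p$, and merge the copies.

**Theorem 2:** Fix any power table. For every feasible leaf–spine instance with all $d_{uv}\le bc_J$, where $b\ge1$, Algorithm 2 finds in polynomial time a feasible allocation with power at most
$$\mathrm{ENV}+O(bn\log p).$$
If $w_1>0$, its approximation ratio is $1+O(b\log p/p)$. The constants depend only on the table.

*Proof:* The divided instance has at most $2n$ leaves, capacities in $[1,R]$ and entries at most $bR$. Each copy's demand is at most $p$ times its capacity. Lemma 2 therefore gives total waste $O(R^4bn\log p)$.

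The base copy of $u$ must carry exactly $\gamma_i$ on every spine. Let the top copy be active on $A_u$ spines, with total waste $z_u$. Then
$$A_u(\gamma_{i+1}-\gamma_i)=d(u)-p\gamma_i+z_u.$$
These $A_u$ links of $u$ have load at most $\gamma_{i+1}$, and the others have load $\gamma_i$. Together they draw at most
$$pW(\gamma_i)+A_u\bigl(W(\gamma_{i+1})-W(\gamma_i)\bigr)\le p\breve W\bigl(d(u)/p\bigr)+w_Jz_u.$$
Summing over $u$ proves the first claim. The second follows from $\mathrm{ENV}\ge npw_1$. ∎

### C. Proposed Algorithms for On/Off Links with Large Demands

We now take $C_u=1$ and drop the bound on pair demands. Two classical tools are needed. The second is a form of dependent rounding [9].

**Lemma 3:** If $\ell$ is even, an integer matrix with all $d(u)\le\ell$ can be allocated to $\ell$ spines with no waste.

*Proof:* By Petersen's theorem [16], a multigraph of maximum degree at most $\ell$ splits into $\ell/2$ subgraphs of maximum degree at most 2. Give each subgraph two spines. Split each edge of a cycle equally between them, and assign the edges of each path alternately. Every load is then 0 or 1. ∎

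**Lemma 4:** Given a traffic matrix $y$ with all $y(u)\le1$, one can efficiently sample a traffic matrix $X$ with $\mathbb EX=y$ and all $X(u)\in\{0,1\}$, such that for every vector $z$,
$$\operatorname{Var}\Bigl(\sum_uz_uX(u)\Bigr)\le\tfrac12\|z\|^2.$$

*Proof:* Start from $y$. While some leaf $u$ has fractional load, consider its component in the support graph.

If the component has another fractional leaf, alternate the signs $+,-$ along a path joining the two. This gives a direction that changes only their loads.

Otherwise the component is not a tree, since peeling a tree toward $u$ would show that all its edge values are integers. It then has at least as many edges as vertices. So some nonzero direction on its edges changes no load except possibly that of $u$.

Move along the direction until an edge vanishes or a load becomes integral, choosing between the two signs so that the expected change is zero. There are at most $n^2+n$ steps. Each load increment $\Delta$ has at most two nonzero entries, so $(z\cdot\Delta)^2\le2\sum_uz_u^2\Delta_u^2$. Summing over the martingale increments bounds the variance by $2\sum_uz_u^2\operatorname{Var}X(u)\le\|z\|^2/2$. ∎

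At high utilization, we divide the spines into groups so that, within each group, no leaf handles both large and small demands. Suppose $d(u)\le(1-\varepsilon)p$ for all $u$. By decreasing $\varepsilon$, we may assume that it is below a sufficiently small absolute constant. Set
$$\beta=\varepsilon/4,\qquad g=\lceil\beta^{-12}\ln(2n)\rceil,\qquad b=g/\beta^2.$$
If $p<2g\beta^{-10}$, we split all traffic evenly. Otherwise, let $\ell$ be the largest even integer with $P:=g\ell\le(1-\beta)p$. Then $P\ge(1-2\beta)p$, and $y=d/P$ satisfies $y(u)\le1-2\beta$.

A pair has *type 0* if $y_{uv}>\beta^8$, which implies $d_{uv}\ge b$. It has *type 2* if $d_{uv}<b$, and *type 1* otherwise. Let $y^i$ be the part of $y$ of type $i$. For $i=1,2$, put $q^i_u=y^i(u)+\beta$.

**Algorithm 3** Sample-Group$(y)$

> **Step 1** Apply Lemma 4 to $y^0$, obtaining $X$. Set $x=X$ on pairs of type 0.
>
> **Step 2** Each leaf with $X(u)=0$ independently chooses mode $i\in\{1,2\}$ with probability $q_u^i/(1-y^0(u))$, and otherwise stays idle. Let $I_u^i$ indicate mode $i$.
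>
> **Step 3** For a pair of type $i\in\{1,2\}$, set $x_{uv}=y_{uv}I_u^iI_v^i/(q_u^iq_v^i)$.
>
> **Step 4** Let $Z_u^i=\sum_vy^i_{uv}I_v^i/q_v^i$. Whenever $Z_u^i>q_u^i$, set all entries of type $i$ at $u$ to zero. Return $x$.

**Theorem 3:** Consider a leaf–spine network with on/off links and arbitrary pair demands.

(a) If all $d(u)\le p/2-1$, an allocation with waste $O(n\log p)$ can be found in deterministic polynomial time.

(b) If all $d(u)\le(1-\varepsilon)p$, where $0<\varepsilon<1$, an allocation with waste $O(\varepsilon^{-26}n\log^2n\log p)$ can be found in expected polynomial time.

*Proof:* (a) Let $\Delta=\max_ud(u)$. Allocate the integer parts of the demands by Lemma 3. Allocate the fractional parts on other spines by Lemma 2, with $R=b=1$. Each part needs at most $\Delta+1$ spines.

(b) If we split evenly, the waste is at most $np$, which is within the bound. Otherwise consider Algorithm 3.

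Step 2 is well defined because $y(u)\le1-2\beta$, and $\mathbb EI_u^i=q_u^i\ge\beta$. In the output, each leaf carries only one type. Its load is at most 1, by Lemma 4 for type 0 and by Step 4 for the other types.

*Bias.* Conditioning on $X$ and using Lemma 4 gives
$$\operatorname{Var}\Bigl(\sum_uz_uI_u^i\Bigr)\le\Bigl(\frac12+\frac14\Bigr)\|z\|^2.$$
So the covariance matrix of $I^i$ has operator norm at most 1. For $i=1,2$ we also have $\sum_v(y^i_{uv})^2\le\beta^8$. It follows that
$$\sum_vy^i_{uv}\frac{|\operatorname{Cov}(I_u^i,I_v^i)|}{q_u^iq_v^i}\le\beta^2,\qquad\operatorname{Var}Z_u^i\le\beta^6.$$
Since $\mathbb EZ_u^i=q_u^i-\beta$, Chebyshev's inequality gives $\Pr[Z_u^i>q_u^i]\le\beta^4$. An entry from Step 3 is at most $y_{uv}/\beta^2$, so Step 4 lowers its expectation by at most $2\beta^2y_{uv}$. Altogether,
$$\sum_v(y_{uv}-\mathbb Ex_{uv})^+=O(\beta^2).$$

*Averaging.* Draw $g$ independent samples with average $\bar x$, and put $\rho_u=\sum_v(y_{uv}-\bar x_{uv})^+$. Every entry $x_{uv}$ has standard deviation at most $\beta^{-4}y_{uv}$; for type 0, use $\mathbb EX_{uv}^2\le y_{uv}$. Since $g\ge\beta^{-12}$, we get $\mathbb E\rho_u=O(\beta^2)$.

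Changing one sample changes $\rho_u$ by at most $2/g$. The bounded differences inequality [14] gives
$$\Pr[\rho_u>\mathbb E\rho_u+\beta^2]\le e^{-\beta^4g/2}\le1/(2n).$$
With probability at least $1/2$, all $\rho_u$ are $O(\beta^2)$. We repeat the sampling until this holds.

*Allocation.* Give each sample $x$ its own $\ell$ spines and the traffic $\ell x$. If a pair receives more than its demand in total, scale its amounts down. Then round all amounts of types 0 and 1 down to integers. A leaf has at most $p/b$ such pairs, so rounding removes at most $gp/b=\beta^2p$ of its traffic.

In each group, the integer traffic and the type 2 traffic use disjoint sets of leaves, and each leaf has demand at most $\ell$. Lemma 3 allocates the former with no waste. Lemma 2 allocates the latter with waste $O(bn\log p)$.

The unallocated demand is $O(\beta^2p)$ at each leaf, and at least $\beta p$ spines are unused. For small $\beta$, part (a) applies to it. The total waste is $O(gbn\log p)$, as claimed. ∎

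### D. Extension to Fat-Trees

A fat-tree of height 1 is a leaf–spine network with $p$ spines. In a fat-tree of height $H>1$, the leaves are divided into pods of $p$ leaves. The leaves of a pod are completely joined to its own $p$ aggregation switches. For each $j$, the $j$-th aggregation switches of all pods are the leaves of a fat-tree of height $H-1$, called *plane $j$*. The $p$ planes are identical. The usual three-tier fat-tree [10] has $H=2$.

The candidate paths go up to a lowest common ancestor and then down. These are shortest paths. Every routing therefore has total link load at least
$$\Lambda=\sum_{\{u,v\}}d_{uv}\operatorname{dist}(u,v),$$
and every allocation on the candidate paths has total load exactly $\Lambda$.

**Theorem 4:** Fix $H$. Consider a fat-tree of height $H$ with $m$ on/off links, and any traffic with $d(u)\le(1-\varepsilon)p$ at every leaf, where $0<\varepsilon<1$. In expected polynomial time one can find a feasible allocation with at most
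$$\Lambda+O\bigl(\varepsilon^{-27}(m/p)\log^3m\bigr)$$
active links. The constant depends only on $H$.

*Proof:* We bound the waste by induction on $H$. The case $H=1$ is Theorem 3(b).

Let $k=\lceil8/\varepsilon\rceil$. If $p<4k/\varepsilon$, split evenly at every level. This is feasible, and its waste is at most $m=O(\varepsilon^{-2}m/p)$.

Otherwise, color the leaves of every pod with $k$ colors, using each color at least $\lfloor p/k\rfloor$ times. Give each color $\lfloor p/k\rfloor$ planes. Divide each demand equally among the colors that appear at neither of its ends. In any one color, a leaf then has demand at most
$$\frac{(1-\varepsilon)p}{k-2}\le(1-\varepsilon/2)\lfloor p/k\rfloor.$$
Apply Theorem 3(b) to each color, treating its planes as spines. This fixes the loads on the $np$ lowest links, with total waste $O(\varepsilon^{-27}n\log^3m)$.

In each plane, at least $\lfloor p/k\rfloor$ leaves of every pod are idle. The inter-pod demand of each aggregation switch is therefore at most $(1-\varepsilon')p$, where $\varepsilon'=1/(2k)\ge\varepsilon/18$. Apply the induction hypothesis to each plane and add the wastes. ∎

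## V. Numerical Consequences

We report no simulations. The figures below follow from the theorems and the table used in [18].

**TABLE I. Link states**

| Capacity | 10 Mbps | 100 Mbps | 1 Gbps | 10 Gbps |
|---|---|---|---|---|
| Power | 0.84 W | 0.96 W | 1.8 W | 10 W |

The envelope is flat up to 10 Mbps. It then has slope $\kappa=9.16/9990$ W per Mbps.

1) Suppose the average link load at every leaf of a leaf–spine network is just above 1 Gbps, and no pair demands more than 10 Gbps. Even splitting draws 10 W per link. By Theorem 2, the power of Algorithm 2 tends to the envelope value of about 1.75 W per link as $p$ grows.

2) In a fat-tree, apply Theorem 4 with the lowest state as "off" and the highest as "on". Measure $\Lambda$ in Mbps, and let $E$ be the waste in units of $c_J$. The power is at most
$$mw_1+\kappa\Lambda+(w_J-w_1)E.$$
Since $W(f)\ge w_1+\kappa(f-c_1)$, every routing draws at least $mw_1+\kappa\Lambda-m\kappa c_1$. It also draws at least $mw_1$. As $\kappa c_1/w_1<0.011$, the approximation ratio is at most
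$$1.011+O(\log^3m/p)$$
for fixed height and fixed leaf utilization below one, with no restriction on pair demands.

## VI. Conclusions

In leaf–spine networks with bounded pair demands, static flow allocation reaches the convex envelope of every fixed power table, up to $O(\log p)$ links per leaf on average. This order is tight for on/off links when $n\ge2p$. With constant spare capacity, fat-trees of fixed height built from on/off links reach their load bound up to polylogarithmically many links per switch, for arbitrary pair demands.

We have not determined whether on/off links admit waste $O(n\log p)$ when full load and unbounded pair demands occur together. Arbitrary tables in taller fat-trees also remain open, as do full-duplex links whose two directions have separate capacities but a common rate.
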